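\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\II}{\mathbb{I}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Poisson approximation under relaxed monotone couplings: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract} Daly and Johnson gave explicit total variation bounds for Poisson approximation of a non-negative, integer-valued random variable whose size-bias coupling is approximately monotone. We give a short, self-contained proof of their theorem, with the same hypotheses and constants, in which no Stein equation is solved and no Stein factor is quoted. The likelihood ratio with respect to the Poisson law is written as a sum of step functions, each taking at most three values, and the triangle inequality is applied. One calculation then covers both the negatively and the positively dependent case.

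\vspace{12pt}

\section{Introduction}

A monotone coupling often reduces a Poisson approximation problem to the calculation of a mean and a variance. Let $Y$ take values in $\mathbb{Z}^+=\{0,1,\ldots\}$, with mean $\mu>0$ and variance $\sigma^2$, and let $Y^*$ denote its size-biased version, so that
\begin{equation}\label{eq:sizebias}
\pr(Y^*=n)=\frac{n\pr(Y=n)}{\mu}\,.
\end{equation}
Writing $\pi_n=e^{-\lambda}\lambda^n/n!$ for the mass function of the Poisson law $\Po(\lambda)$, we measure the error of approximation by
$$
d_{TV}(\mathcal{L}(Y),\Po(\lambda))=\sup_{A\subseteq\mathbb{Z}^+}\Big|\pr(Y\in A)-\sum_{n\in A}\pi_n\Big|=\frac12\sum_{n=0}^\infty|\pr(Y=n)-\pi_n|\,.
$$
The model result is
\begin{equation}\label{eq:classical}
d_{TV}(\mathcal{L}(Y),\Po(\mu))\leq(1-e^{-\mu})\left(1-\frac{\sigma^2}{\mu}\right)\,,
\end{equation}
given by Barbour, Holst and Janson \cite[Corollary 2.C.2]{bhj} for sums of negatively related indicators, and by Daly, Lef\`evre and Utev \cite{dlu} whenever $Y^*$ is stochastically smaller than $Y+1$. Using a condition of Cook, Goldstein and Johnson \cite{cgj}, Daly and Johnson \cite[Theorem 2.2]{dj} extended \eqref{eq:classical}, and its counterpart for positive dependence, to couplings which are monotone only with conditional probability at least $p$. Their result is Theorem \ref{thm:po} below. As they point out, its first part also follows from \cite{dlu}.

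The proofs in \cite{dj} and \cite{dlu}, which are the only ones we know, use the Stein--Chen method \cite{chen}. For each set $A$ one solves a difference equation to obtain a function $g_A$, and sums by parts to express the error on $A$ through the increments of $g_A$ and the tails of $Y$ and $Y^*$. The essential estimate,
\begin{equation}\label{eq:magic}
|g_A(k+1)-g_A(k)|\leq\lambda^{-1}(1-e^{-\lambda})\,,
\end{equation}
is due to Barbour and Eagleson \cite{be} and is quoted in both papers. Its standard proof \cite[Lemma 1.1.1]{bhj} splits $A$ into singletons, shows that each singleton solution is monotone on either side of its one upward jump, estimates that jump, and passes to the complement of $A$ for the lower bound.

The purpose of this note is to prove the theorem directly from the mass function of $Y$. The starting point is that the likelihood ratio $\pr(Y=n)/\pi_n$ has, up to a factor $\pi_n$, the same increments as the difference of tails which the hypotheses control. This gives an expansion of the likelihood ratio in explicit step functions, whose norms are found by computing one Poisson expectation. There is then no need for the functions $g_A$, the summation by parts, the reduction to singletons, the monotonicity argument or the passage to complements, and no outside result is used.

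Our expansion is dual to the Stein--Chen representation, and it has close relatives. The expectation just mentioned is the sum which gives the upward jump in \cite[Lemma 1.1.1]{bhj}; here it also determines all the signs. Explicit formulae for the increments of singleton solutions are given by Ernst and Swan \cite[Lemma 2.20]{es}. The idea of regarding a distribution as a mixture of one-site perturbations of the Poisson law appears in R\"ollin \cite[Section 2]{rollin}, who analyses these perturbations by means of $g_A$. We write such perturbations down explicitly and use them in place of $g_A$.

Section \ref{sec:pois} contains the whole proof: the expansion is obtained in Section \ref{sec:expansion} and the theorem is deduced in Section \ref{sec:theorem}. Appendix \ref{sec:stein}, which the proof does not use, makes the duality precise.

\section{Poisson approximation results}\label{sec:pois}

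Fix $\lambda>0$ and let $N\sim\Po(\lambda)$. We will repeatedly use the relation $\lambda\pi_n=(n+1)\pi_{n+1}$.

\subsection{An expansion of the likelihood ratio}\label{sec:expansion}

For $k,n\in\mathbb{Z}^+$, define
$$
\psi_k(n)=\begin{cases}\lambda/k&\text{if }n<k,\\ 0&\text{if }n=k,\\ 1&\text{if }n>k,\end{cases}
\qquad\quad w_k=\ep\psi_k(N)\,,\qquad\quad f_k(n)=\frac{w_k-\psi_k(n)}{\pi_k}\,,
$$
the first case being empty when $k=0$. Then $w_0=1-e^{-\lambda}$. For $k\geq1$ we have $\lambda\pr(N<k)=\ep[N\II(N\leq k)]$, and so
\begin{equation}\label{eq:w}
w_k=\ep\min\left\{\frac Nk,1\right\}\leq\min\left\{\frac{\ep N}{k},\pr(N\geq1)\right\}=\min\left\{\frac\lambda k,1-e^{-\lambda}\right\}\,.
\end{equation}
Thus, for every $k\geq0$, the function $f_k$ is positive only at $n=k$. Since $\ep f_k(N)=0$, it follows that
\begin{equation}\label{eq:norm}
\tfrac12\ep|f_k(N)|=\pi_kf_k(k)=w_k\leq1-e^{-\lambda}\,.
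\end{equation}

\begin{lemma}\label{lem:expansion}
Let $Y$ take values in $\mathbb{Z}^+$, with mean $\mu>0$ and finite variance. Put
$$
L(n)=\frac{\pr(Y=n)}{\pi_n}\,,\qquad d_k=\pr(Y+1>k)-\frac\mu\lambda\pr(Y^*>k)\,.
$$
Then $L-1=\sum_{k=0}^\infty d_kf_k$, and
\begin{equation}\label{eq:tv}
d_{TV}(\mathcal{L}(Y),\Po(\lambda))\leq(1-e^{-\lambda})\sum_{k=0}^\infty|d_k|\,.
\end{equation}
\end{lemma}

\begin{proof}
Both $Y$ and $Y^*$ have finite mean, so $\sum_k|d_k|<\infty$. By \eqref{eq:norm}, the series $S=\sum_kd_kf_k$ converges absolutely in $L^1(\Po(\lambda))$, hence at every $n$, and $\ep S(N)=0$. Only $f_n$ and $f_{n+1}$ change value between $n$ and $n+1$, so
$$
S(n)-S(n+1)=\frac{d_n}{\pi_n}-\frac{\lambda}{n+1}\,\frac{d_{n+1}}{\pi_{n+1}}=\frac{d_n-d_{n+1}}{\pi_n}\,.
$$
On the other hand, \eqref{eq:sizebias} gives
$$
\frac{d_n-d_{n+1}}{\pi_n}=\frac{\pr(Y=n)}{\pi_n}-\frac{(n+1)\pr(Y=n+1)}{\lambda\pi_n}=L(n)-L(n+1)\,.
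$$
The functions $S$ and $L-1$ have the same increments, and both have mean zero under $\Po(\lambda)$, so they are equal. The left-hand side of \eqref{eq:tv} is $\frac12\ep|L(N)-1|$, and the bound follows from \eqref{eq:norm} and the triangle inequality.
\end{proof}

\subsection{The Poisson approximation theorem}\label{sec:theorem}

We can now prove the result of \cite{dj}. A condition of the form $\pr(B\,|\,C)\geq p$ is read as $\pr(B\cap C)\geq p\pr(C)$, so that it imposes nothing when $\pr(C)=0$.

\begin{theorem}[Daly and Johnson]\label{thm:po}
Let $Y$ take values in $\mathbb{Z}^+$, with mean $\mu>0$ and variance $\sigma^2$. Let $\lambda>0$ and $p\in(0,1]$.
\begin{enumerate}
\item[(i)] If $Y$ and $Y^*$ can be coupled so that
\begin{equation}\label{eq:nd}
\pr(Y^*\leq Y+1\,|\,Y^*\geq x)\geq p\qquad\text{for all }x\,,
\end{equation}
then
$$
d_{TV}(\mathcal{L}(Y),\Po(\lambda))\leq(1-e^{-\lambda})\left\{1+\mu+\left(\frac{|\mu-p\lambda|}{\lambda}-p\right)\left(\frac{\sigma^2}{\mu}+\mu\right)\right\}\,.
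$$
\item[(ii)] If $Y$, $Y^*$ and a $\mathbb{Z}^+$-valued random variable $Z$ can be coupled so that
\begin{equation}\label{eq:pd}
\pr(Y^*\geq Y+1-Z\,|\,Y+1-Z\geq x)\geq p\qquad\text{for all }x\,,
\end{equation}
then
\begin{multline*}
d_{TV}(\mathcal{L}(Y),\Po(\lambda))\\
\leq(1-e^{-\lambda})\left\{2p\ep Z+\left(\frac{|\mu-\lambda|}{\lambda}+1\right)\left(\frac{\sigma^2}{\mu}+\mu\right)+(1-2p)(\mu+1)\right\}\,.
\end{multline*}
\end{enumerate}
\end{theorem}

\begin{proof}
For $k\geq0$ write $a_k=\pr(Y+1>k)$ and $b_k=\pr(Y^*>k)$, so that $\sum_ka_k=\mu+1$ and $\sum_kb_k=\ep Y^*=\sigma^2/\mu+\mu$. Take $(V,q)=(Y^*,p)$ in part (i), and $(V,q)=(Y+1-Z,1)$ in part (ii). In either case
\begin{equation}\label{eq:overlap}
\min\{a_k,qb_k\}\geq p\pr(V>k)\,.
\end{equation}
Indeed, in (i) we have $qb_k=p\pr(V>k)$, while $a_k\geq\pr(Y+1\geq V>k)\geq p\pr(V>k)$ by \eqref{eq:nd}. In (ii) we have $a_k\geq\pr(V>k)$, while $b_k\geq\pr(Y^*\geq V>k)\geq p\pr(V>k)$ by \eqref{eq:pd}.

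We may take all the moments in the statement to be finite: in (i), \eqref{eq:overlap} gives $p\ep Y^*\leq\mu+1$, and in (ii) the bound is otherwise infinite. Using $|s-t|=s+t-2\min\{s,t\}$ and \eqref{eq:overlap},
$$
|d_k|\leq\left|\frac\mu\lambda-q\right|b_k+|a_k-qb_k|\leq a_k+\left(\left|\frac\mu\lambda-q\right|+q\right)b_k-2p\pr(V>k)\,.
$$
Since $\sum_{k\geq0}\pr(V>k)\geq\ep V$, Lemma \ref{lem:expansion} now gives
$$
d_{TV}(\mathcal{L}(Y),\Po(\lambda))\leq(1-e^{-\lambda})\left\{\mu+1+\left(\frac{|\mu-q\lambda|}{\lambda}+q\right)\ep Y^*-2p\ep V\right\}\,.
$$
With $q=p$ and $\ep V=\ep Y^*$ this is (i). With $q=1$ and $\ep V=\mu+1-\ep Z$ it is (ii).
\end{proof}

\begin{remark}
The case $p=1$, $\lambda=\mu$ of part (i) is \eqref{eq:classical}. The inequality \eqref{eq:tv} is the one which \cite{dj} and \cite{dlu} reach by way of \eqref{eq:magic}. Our passage from it to moments follows the tail comparisons of \cite{dj} and \cite[Lemma 1]{dlu}, with \eqref{eq:overlap} serving to merge the two cases.
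\end{remark}

The expansion also explains the case of equality found in \cite[Example 2.4]{dj}.

\begin{example}
Let $Y=IN$, where $I$ is a Bernoulli random variable with mean $p\in(0,1]$, independent of $N$. Then $\mu=p\lambda$, and the choice $Y^*=N+1$ satisfies \eqref{eq:nd}. Here $d_0=1-p$ and $d_k=0$ for $k\geq1$, so the expansion consists of the single term $L-1=(1-p)f_0$, and nothing is lost in the triangle inequality. By \eqref{eq:norm},
$$
d_{TV}(\mathcal{L}(Y),\Po(\lambda))=(1-p)w_0=(1-p)(1-e^{-\lambda})\,,
$$
which equals the upper bound in Theorem \ref{thm:po}(i).
\end{example}

\appendix

\section{Relation to the Stein--Chen equation}\label{sec:stein}

The function $g_A$ in \eqref{eq:magic} is defined by $g_A(0)=0$ and
$$
\lambda g_A(j+1)-jg_A(j)=\II(j\in A)-\pr(N\in A)\,,\qquad j\in\mathbb{Z}^+\,.
$$
Multiplying by $\pi_j$ and summing over $j\leq k$ gives $\lambda\pi_kg_A(k+1)=\Cov(\II(N\in A),\II(N\leq k))$. Now $1-\psi_0(n)=\II(n\leq0)$, and for $k\geq1$,
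$$
\frac{1-\psi_k(n)}{\pi_k}=\frac{\II(n\leq k)}{\pi_k}-\frac{\II(n\leq k-1)}{\pi_{k-1}}\,.
$$
Hence, for all $k\geq0$,
$$
\lambda\left(g_A(k+1)-g_A(k)\right)=\ep\left[f_k(N)\II(N\in A)\right]\,.
$$
Integrating the expansion of Lemma \ref{lem:expansion} over $A$ with respect to $\Po(\lambda)$ therefore recovers, for $Y$ of finite variance, the representation in \cite[Lemma 2.1]{dj}. Likewise, the estimate \eqref{eq:magic} is a consequence of \eqref{eq:norm}.

\end{document}
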